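# Adaptive Exact Inference in Sublinear Time for Planar Gaussian and Zero-Field Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive inference keeps the marginals of a graphical model available while its factors change. Cluster trees do this in logarithmic time when the tree-width is bounded, but a planar model with $n$ variables can have tree-width of order $\sqrt n$. Two classical families of planar models remain exactly solvable: Gaussian models, and Ising models without an external field. Even for these, we know of no earlier exact method that handles both updates and queries in sublinear time.

We give a deterministic data structure that, after $O(n^{1.31})$ preprocessing, uses $O(n^{0.81})$ unit-cost real arithmetic operations per update or query in the worst case. For Gaussian models it returns any mean, any covariance and the determinant of the precision matrix, under local changes of parameters or edges that keep the model planar and positive definite. For zero-field Ising models on a fixed planar graph it returns the partition function and any edge marginal, under arbitrary changes to single couplings.

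We also prove two lower bounds, which do not match the upper bound. The Ising problem requires $\Omega(\sqrt n)$ algebraic operations, and the Gaussian problem is at least as hard as maintaining the inverse of a dense matrix of order $\Theta(\sqrt n)$.

## 1. Introduction

Models of images, spatial fields and magnetic lattices are often solved many times with small variations. A new measurement arrives, a learning algorithm adjusts one interaction, or a user asks what would happen if an edge were removed. Sümer, Acar, Ihler and Mettu (2011) showed how to reuse work in such settings. Their *cluster tree* stores partial eliminations in a balanced hierarchy, and a change is absorbed by recomputing one path. With domain size $d$ and an elimination tree of width $w$, an update takes $O(d^{3w}\log n)$ time.

This leaves out the two-dimensional grid, where $w$ is of order $\sqrt n$. For general factors even a single exact inference on a grid is intractable. For Gaussian and zero-field Ising models, however, a cluster function is described by a $w\times w$ matrix, and inference takes polynomial time. It is natural to ask whether these models can also be solved adaptively in sublinear time.

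The difficulty is that $w^2$ is already of order $n$. Consider a Gaussian model on a square grid with attractive interactions, so that all covariances are positive. One noisy observation of a variable changes every covariance, including all $n$ entries of the covariance matrix of the middle row. A sublinear algorithm therefore cannot keep this matrix current. It also cannot afford to multiply a dense matrix of this size by a vector at each step, or to write down the effect of the observation on every variable.

Our method avoids all three operations. Each variable has a *label* of $O(\sqrt n)$ numbers, and two labels determine a covariance. An update appends a constant number of entries to every label. We compute these entries in batches, and only for variables near the top of the cluster tree. The entries of any other variable are recovered on demand from the boundary of a small cluster around it. Batching allows fast matrix multiplication, and on-demand recovery avoids writing $n$ numbers per update.

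### 1.1 Related Work

Logarithmic-time adaptive inference began with Delcher et al. (1995) for trees, and Sümer et al. (2011) extended it to general factor graphs. Korhonen (2025) showed that a decomposition of bounded width can itself be maintained in logarithmic amortized time. Among methods that do not depend on tree-width, Kohli and Torr (2007) reuse flows to update MAP configurations, without a sublinear worst-case bound. Feng et al. (2021) obtain approximate answers from dynamically maintained samples under a mixing condition.

Static planar Gaussian inference is solved by nested dissection (George, 1973; Lipton et al., 1979). Planar Ising inference reduces to linear algebra through the formula of Kac and Ward (1952). Schraudolph and Kamenetsky (2008) and Johnson et al. (2016) developed such reductions for machine learning. On a grid, a sparse Cholesky factor can be repaired after a local change in $O(n)$ time (Davis and Hager, 1999). This is the best exact bound we know for our problem.

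Sublinear bounds are known for an *approximate* problem on graph Laplacians. Goranci et al. (2018) maintain effective resistances within a factor $1+\varepsilon$ in $\tilde O(\sqrt n/\varepsilon^2)$ time on graphs with $O(\sqrt n)$ separators, by sparsifying Schur complements. They also show, under the online matrix-vector conjecture, that exact answers cannot combine $O(n^{1/2-\delta})$ updates with $O(n^{1-\delta})$ queries on such graphs.

The technique closest to ours is dynamic matrix inversion. Sankowski (2004) used delayed low-rank corrections, applied in batches by fast multiplication. Van den Brand et al. (2019) refined this to $O(n^{1.407})$ per entry update. We use the same idea of delay, but those algorithms store a dense inverse and take superlinear time.

We also borrow separator labels from distance labeling (Gavoille et al., 2004), and the storage of data only at region boundaries from planar distance oracles (Djidjev, 1996). Our algebraic lower bound follows the approach of Frandsen et al. (2001).

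### 1.2 Contributions

Fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations, and put

$$\tau=\frac{5-\omega}{8-2\omega}.$$

For planar Gaussian models we obtain worst-case update time $O(n^\tau\log n)$ and query time $O(n^\tau)$, after $O(n^{\tau+1/2}\log n)$ preprocessing (Corollary 7). Edges may be inserted and deleted as long as the model stays planar and positive definite. The user supplies no elimination tree. The same bounds hold for coupling updates, edge marginals and the partition function of a zero-field Ising model on a fixed planar graph (Theorem 8). The couplings may have any signs and magnitudes, so no mixing assumption is involved.

Every subcubic multiplication algorithm gives $\tau<1$:

| Multiplication bound | Update and query time |
|---|---|
| Strassen's algorithm | $O(n^{0.92})$ |
| $\omega=2.372$ (Alman et al., 2025) | $O(n^{0.81})$ |
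| any $\omega>9/4$ (preprint of OpenAI, 2026) | $O(n^{11/14+\varepsilon})$ |
| any $\omega>2$ (conjectured) | $O(n^{3/4+\varepsilon})$ |

The main theorem (Theorem 6) needs only small separators, so it also covers Gaussian models on minor-free graphs and three-dimensional grids. Theorem 9 shows that logarithmic time is impossible for algebraic algorithms on planar Ising models. Theorem 10 gives a further obstacle in the Gaussian case. We do not determine the optimal exponent.

### 1.3 Outline

Section 2 defines the Gaussian problem and builds a cluster tree. Section 3 introduces labels and the batch computation on which the result rests. Section 4 handles updates. Section 5 treats Ising models, Section 6 proves the lower bounds, and Section 7 lists open questions.

## 2. Background

Time is the number of real operations $+,-,\times,\div,\sqrt{\ }$ and comparisons, together with ordinary bookkeeping. Like Sümer et al. (2011), we charge unit cost for arithmetic. We write $M[I,J]$ for a submatrix, and $M[I]$ for the rows of $M$ indexed by $I$.

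### 2.1 Gaussian Models and Separators

A Gaussian model has density proportional to $\exp(-\tfrac12x^TAx+h^Tx)$, where $A$ is a symmetric positive definite $n\times n$ matrix. Its covariance is $C=A^{-1}$ and its mean, which is also its MAP configuration, is $\mu=Ch$. Its graph joins $u\ne v$ when $A[u,v]\neq0$.

An *update* names a set $I$ of $O(1)$ variables and changes $A[I,I]$ and $h[I]$, keeping $A$ symmetric positive definite. A *query* asks for an entry of $C$, an entry of $\mu$, or $\det A$.

Fix $\sigma\in[1/2,1)$. Call a graph *$\sigma$-separable* if every subgraph on $s$ vertices has $O(s)$ edges and can be partitioned, in $O(s^{5/4})$ time, into sets $U_1,Z,U_2$ such that

- $|U_1|,|U_2|\le 2s/3$ and $|Z|=O(s^\sigma)$, and
- no edge joins $U_1$ to $U_2$.

Planar graphs are $\tfrac12$-separable (Lipton and Tarjan, 1979). So are graphs excluding a fixed minor (Kawarabayashi and Reed, 2010). Subgraphs of the three-dimensional grid are $\tfrac23$-separable (Eppstein et al., 1995). From now on,

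$$w=n^\sigma,\qquad w_i=w\,2^{-i/2}.$$

### 2.2 A Cluster Tree with Shrinking Boundaries

Our cluster tree is a complete binary tree of depth $H=\lceil\log_2n\rceil$. Each node $\alpha$ has a *cluster* $D_\alpha$ of variables, and the root cluster contains all of them. The clusters of the two children of $\alpha$ are disjoint subsets of $D_\alpha$ with no edge between them.

The *separator* $S_\alpha$ consists of the variables of $D_\alpha$ that lie in neither child. The *boundary* $B_\alpha$ consists of the variables outside $D_\alpha$ that have a neighbor in it. The separators partition the variables. The boundary of a child of $\alpha$ lies in $S_\alpha\cup B_\alpha$, so each boundary lies in the union of the separators of proper ancestors.

We need clusters and boundaries to shrink together. The balancing argument is that of Bhatt and Leighton (1984).

**Lemma 1** *For a $\sigma$-separable graph we can build, in $O(n^{5/4})$ time, a cluster tree in which $|S_\alpha|+|B_\alpha|=O(w_i)$ for every node $\alpha$ of depth $i$.*

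**Proof** To split a cluster $D$ with boundary $B$, let $U=D\cup B$. Order $U$ by finding a partition $U_1,Z,U_2$, listing the three sets in this order, and ordering $U_1$ and $U_2$ recursively. This takes $O(|U|^{5/4})$ time. The edges that cross any one position of the order are covered by the sets $Z$ along one branch of the recursion. These sets contain $O(|U|^\sigma)$ vertices in total.

Close the order into a cycle and slide a window of length $\lfloor|U|/2\rfloor$ around it. The number of elements of $B$ in the window changes by at most one per step, and its average is within $1/2$ of $|B|/2$. For some window this number is therefore within $1$ of $|B|/2$. That window and its complement each contain at most $|B|/2+1$ elements of $B$ and at most $|D|/2+3/2$ elements of $D$.

The edges between the window and its complement are covered by a set $Z'$ of at most $c|U|^\sigma$ vertices, for a constant $c$. The two child clusters are the parts of $D\setminus Z'$ inside and outside the window. Each has a boundary of size at most $|B|/2+1+|Z'|$.

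Put $m_i=2^{H-i}$. At depth $i$ we have $|D|\le n/2^i+3\le4m_i$. If $|B|\le\kappa m_i^\sigma$, then the boundary of a child has size at most

$$\big(\kappa/2+1+c(4+\kappa)^\sigma\big)m_i^\sigma\le\kappa\, m_{i+1}^\sigma .$$

The inequality holds for a large enough constant $\kappa$ because $\sigma<1$. By induction, boundaries and separators at depth $i$ have size $O(m_i^\sigma)$, which is $O(w_i)$ because $\sigma\ge1/2$. The total time is $\sum_i2^i\,O(m_i^{5/4})=O(n^{5/4})$. ∎

### 2.3 Elimination on the Cluster Tree

Eliminating the separators from the leaves upward is nested dissection. We record its result in the form that we need.

**Lemma 2** *In $O(w^\omega)$ time we can compute $\det A$, $\mu$, and matrices $R_\alpha\in\mathbb R^{S_\alpha\times B_\alpha}$ and $N_\alpha\in\mathbb R^{S_\alpha\times S_\alpha}$ with the following property. Let $R$ and $N$ be the $n\times n$ matrices that have these blocks and are zero elsewhere. Then*

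$$C=LL^T,\qquad\text{where } L=(\mathrm{Id}-R)^{-1}N .$$

**Proof** We show, from the leaves upward, that the terms of $x^TAx$ involving a variable of $D_\alpha$ add up to

$$\sum_{\beta\text{ in the subtree of }\alpha}\big\|N_\beta^{-1}(x[S_\beta]-R_\beta x[B_\beta])\big\|^2+x[B_\alpha]^TM_\alpha\, x[B_\alpha]$$

for some matrix $M_\alpha$, the cluster function.

Write $S=S_\alpha$ and $B=B_\alpha$. Add the cluster functions of the children to the terms that involve $S$ but neither child cluster. This gives a quadratic form on $S\cup B$, with matrix $F$. The block $F[S,S]$ is a Schur complement of $A[D_\alpha,D_\alpha]$, so it is positive definite. Completing the square proves the claim, with $N_\alpha$ triangular and

$$N_\alpha N_\alpha^T=F[S,S]^{-1},\qquad R_\alpha=-F[S,S]^{-1}F[S,B],\qquad M_\alpha=F[B,B]+F[B,S]R_\alpha .$$

Inversion and triangular factorization cost no more than multiplication, up to a constant (Bunch and Hopcroft, 1974). The total time is thus $\sum_i2^i\,O(w_i^\omega)=O(w^\omega)$.

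The matrix $R$ is nilpotent, and the claim at the root says that $A=L^{-T}L^{-1}$. Hence $\det A=\prod_\alpha(\det N_\alpha)^{-2}$.

To compute $X=LW$, visit the nodes from the root downward and set $X[S_\alpha]=R_\alpha X[B_\alpha]+N_\alpha W[S_\alpha]$. To compute $L^TW$, visit them from the leaves upward, add $R_\alpha^TW[S_\alpha]$ to $W[B_\alpha]$, and output $N_\alpha^TW[S_\alpha]$. These two passes give $\mu=LL^Th$ in $O(w^2\log n)$ time. ∎

## 3. Computing Covariances from Labels

Since $L=RL+N$, we have

$$L[S_\alpha]=R_\alpha L[B_\alpha]+N[S_\alpha].\tag{1}$$

By induction from the root, the row $L[u]$ of a variable $u\in S_\alpha$ is supported on the separators along the path from the root to $\alpha$. It therefore has $O(w)$ nonzero entries, and for every node $\alpha$,

$$L[v,D_\alpha]=0\qquad\text{whenever } v\notin D_\alpha .\tag{2}$$

We call $L[u]$ the *static label* of $u$. Two static labels give $C[u,v]=L[u]L[v]^T$ in $O(w)$ time.

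The data structure has one parameter, $b=\lceil w^{1/(4-\omega)}\rceil$. It satisfies $\sqrt w\le b=O(w)$ and

$$w^2b^{\omega-2}\le wb^2 .\tag{3}$$

We use fast multiplication on blocks of order $b$. If $p,q,r\ge b$, then a $p\times q$ matrix and a $q\times r$ matrix can be multiplied in $O(pqr\,b^{\omega-3})$ time.

Let $\ell$ be the least positive integer with $w_\ell\le b$. Call a node *shallow* if its depth $i$ is less than $\ell$, in which case $b=O(w_i)$. All other nodes have separators and boundaries of size $O(b)$.

### 3.1 Recovering a Label from a Boundary

A variable interacts with the outside of a cluster only through the boundary. The next lemma makes this explicit, at a cost that depends only on the depth of the cluster.

**Lemma 3** *Let $u\in D_\alpha$, where $\alpha$ has depth $i$. In $O(w_i^2)$ time we can compute a row vector $p_u$ indexed by $B_\alpha$, and a row vector $q_u$ supported on $O(w_i)$ elements of $D_\alpha$, such that*

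$$L[u]=p_uL[B_\alpha]+q_u .\tag{4}$$

*Moreover, for every variable $v$,*

$$C[u,v]=p_u\,C[B_\alpha,v]+\begin{cases}q_uq_v^T&\text{if }v\in D_\alpha,\\0&\text{otherwise.}\end{cases}\tag{5}$$

**Proof** For the node whose separator contains $u$, Equation (4) is a row of (1). Suppose that we have (4) for a child of a node $\gamma$. The boundary of that child lies in $S_\gamma\cup B_\gamma$. Split $p_u$ into a part $p'$ on $S_\gamma$ and a part $p''$ on $B_\gamma$. By (1), we obtain (4) for $\gamma$ if we replace $p_u$ by $p''+p'R_\gamma$ and add $p'N[S_\gamma]$ to $q_u$.

At depth $j$ this step costs $O(w_j^2)$ and adds $O(w_j)$ entries to $q_u$. Summing the geometric series over $j\ge i$ gives the stated bounds.

For (5), multiply (4) by $L[v]^T$. If $v\notin D_\alpha$, then $q_uL[v]^T=0$ by (2). If $v\in D_\alpha$, then (2) and (4) show that $L[v]$ agrees with $q_v$ on $D_\alpha$. ∎

It is therefore enough to store the labels of shallow separators.

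**Lemma 4** *After $O(w^2b\log n)$ preprocessing, including the work of Lemmas 1 and 2, any static label can be computed in $O(wb)$ time.*

**Proof** Evaluate (1) at the shallow nodes, from the root downward. At a node of depth $i$, all rows involved are supported on a common set of $O(w)$ columns, so the product costs $O(w_i^2\,w\,b^{\omega-3})$. Each depth costs $O(w^3b^{\omega-3})$, which is $O(w^2b)$ by (3). The earlier steps also fit the bound, since $n^{5/4}\le w^{5/2}\le w^2b$ and $w^\omega=O(w^3b^{\omega-3})$.

A variable whose label was not stored lies in a cluster of depth $\ell$. Equation (4) expresses its label through $O(b)$ stored labels, each of length $O(w)$. ∎

### 3.2 Solving a Batch of Systems Implicitly

An update will require one more product $Cv$, for $O(1)$ sparse vectors $v$. Writing such a product down takes $n$ steps. Instead, we process about $b$ vectors together and build a *table* from which any row of the result can be read.

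Equation (5) gives a row cheaply only if the cluster around it contains few nonzero rows of the input. We therefore descend further into the tree wherever those rows are concentrated.

**Lemma 5** *Assume the preprocessing of Lemma 4. Let $V$ be a matrix with $n$ rows and $O(b)$ columns, given by its rows in a set $T$ of size $O(w)$ and zero elsewhere. In $O(wb^2\log n)$ time we can build a table from which any row of $CV$ can be computed in $O(b^2)$ time.*

**Proof** Call a node $\alpha$ *open* if it is shallow or if $|D_\alpha\cap T|>b$. Ancestors of open nodes are open. Let $P$ be the union of the separators of the open nodes. A *cell* is a node that is not open but has an open parent. Each variable outside $P$ lies in the cluster of exactly one cell. A cell $\alpha$ has depth at least $\ell$ and satisfies $B_\alpha\subseteq P$ and $|D_\alpha\cap T|\le b$.

The clusters at one depth are disjoint, so each depth $i\ge\ell$ has $O(w/b)$ open nodes. Each depth $i<\ell$ has $2^i$ open nodes. Hence

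$$\sum_{\alpha\text{ open}}(|S_\alpha|+|B_\alpha|+b)^2=O(w^2\log n).\tag{6}$$

The open nodes below the shallow ones are found by following the root path of each element of $T$.

The table consists of the open nodes, the rows $(CV)[P]$ and $V[T]$, and the vectors $q_v$ for $v\in T\setminus P$, grouped by cell. Here $p_v$ and $q_v$ are taken with respect to the cell of $v$. By Lemma 3, computing all of them takes $O(wb^2)$ time.

To compute $(CV)[P]$, we first move the input onto $P$. If $v$ lies in the cell $\alpha$, then (5) and the symmetry of $C$ give $C[P,v]=C[P,B_\alpha]\,p_v^T$. Start with $\tilde V=V[P]$. For each $v\in T\setminus P$, add $p_v^TV[v]$ to the rows of $\tilde V$ on the boundary of the cell of $v$. These additions take $O(wb^2)$ time. The labels of variables in $P$ are supported on $P$, so

$$(CV)[P]=C[P,P]\,\tilde V=L[P,P]\,L[P,P]^T\,\tilde V .$$

The last two products are the two passes in the proof of Lemma 2, restricted to open nodes. With $O(b)$ columns, node $\alpha$ costs $O\big((|S_\alpha|+|B_\alpha|+b)^2b^{\omega-2}\big)$. By (6) and (3), the total is $O(wb^2\log n)$.

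To read a row $u\notin P$, find the cell $\alpha$ of $u$ and compute $p_u$ and $q_u$. By (5),

$$(CV)[u]=p_u\,(CV)[B_\alpha]+\sum_{v\in D_\alpha\cap T}(q_uq_v^T)\,V[v].$$

This involves $O(b)$ vectors with $O(b)$ entries each, so it takes $O(b^2)$ time. ∎

## 4. Updates

We now let the model change. One preprocessed cluster tree serves for $O(w)$ updates and is never modified. Throughout this section, $A,C,\mu$ and $L$ refer to the model that was preprocessed. A subscript $j$ refers to the model after $j$ updates. An update may join variables in different clusters, because we use the tree only to compute with the original matrix.

### 4.1 Updates as Extensions of the Labels

Let update $j$ act on the set $I_j$, and let $E_j$ consist of the columns $I_j$ of the identity matrix. The update has the form

$$A_j=A_{j-1}+E_j\Delta_jE_j^T,\qquad h_j=h_{j-1}+E_j\eta_j .$$

Define $Y_j=C_{j-1}E_j$, which has $O(1)$ columns, and the constant-size quantities

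$$Q_j=\mathrm{Id}+\Delta_jC_{j-1}[I_j,I_j],\qquad K_j=Q_j^{-1}\Delta_j,\qquad g_j=Q_j^{-1}\big(\eta_j-\Delta_j\mu_{j-1}[I_j]\big).$$

We have $\det A_j=\det A_{j-1}\det Q_j$, so $Q_j$ is invertible. The Woodbury identity gives $C_j=C_{j-1}-Y_jK_jY_j^T$. Multiplying by $A_j$ confirms that $\mu_j=\mu_{j-1}+Y_jg_j$. Therefore

$$C_t[u,v]=L[u]L[v]^T-\sum_{j\le t}Y_j[u]K_jY_j[v]^T,\qquad \mu_t[u]=\mu[u]+\sum_{j\le t}Y_j[u]\,g_j .\tag{7}$$

The *label of $u$ at time $t$* is $(L[u],Y_1[u],\dots,Y_t[u])$. It has $O(w)$ entries, and (7) answers a query from at most two labels in $O(w)$ time.

When update $j$ arrives, we store a *record*. It contains the labels at time $j-1$ of the variables in $I_j$, together with $K_j$, $g_j$ and $\det A_j$. By (7), the last three can be computed from those labels in $O(w)$ time.

The records give two ways to obtain $Y_j$. The first extends a single label by one step, in $O(w)$ time:

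$$Y_j[u]=L[u]L[I_j]^T-\sum_{i<j}Y_i[u]\,K_i\,Y_i[I_j]^T .\tag{8}$$

The second treats all variables at once. Put $V_j=AY_j$, so that $Y_j=CV_j$. Writing (8) for all $u$ and multiplying by $A$ gives

$$V_j=E_j-\sum_{i<j}V_i\,K_i\,Y_i[I_j]^T .\tag{9}$$

By induction, $V_j$ is zero outside the $O(w)$ rows $I_1\cup\dots\cup I_j$. Thus $Y_j$ has the form required by Lemma 5.

### 4.2 Deferring the Extensions

We group the updates into batches of $b$. Once a batch is complete, we compute its matrices $V_j$, place them side by side, and build their table. This work is spread over the next $b$ updates. At any moment at most $2b$ updates lack a table, and for those we use (8). Figure 1 shows the procedure.

```
Label(u)
    compute L[u] by Lemma 4
    for each batch whose table is finished
        read Y_j[u] for all j in the batch, by Lemma 5
    for each later update j, in increasing order
        compute Y_j[u] by Equation (8)

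Update(I, Δ, η)
    call Label(u) for each u in I, and store the record
    do a 1/b share of the work on the table of the last complete batch
```

*Figure 1: Computing a label and processing an update.*

**Theorem 6** *Consider a Gaussian model on $n$ variables whose precision matrix is positive definite and whose graph is $\sigma$-separable after every update, for a fixed $\sigma\in[1/2,1)$. Let $w=n^\sigma$ and $b=\lceil w^{1/(4-\omega)}\rceil$. After $O(w^2b\log n)$ preprocessing, each update takes $O(wb\log n)$ time and each query takes $O(wb)$ time, in the worst case.*

**Proof** First consider a sequence of $O(w)$ updates. In a call to Label, the static part costs $O(wb)$. There are $O(w/b)$ tables, each read in $O(b^2)$ time, and at most $2b$ uses of (8), each costing $O(w)$. A label therefore costs $O(wb)$, and so does a query or a record.

To evaluate (9) for a batch, separate the terms in which $i$ belongs to an earlier batch. For all $j$ in the batch together, these terms form one matrix product. Its left factor holds the nonzero rows of the earlier $V_i$ and has size $O(w)\times O(w)$. Its right factor holds the blocks $K_iY_i[I_j]^T$, which come from the records, and has size $O(w)\times O(b)$. The product costs $O(w^2b^{\omega-2})$, which is $O(wb^2)$ by (3).

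There remain $O(b^2)$ terms with $i$ and $j$ in the same batch. We evaluate them in increasing order of $j$, in $O(w)$ time each. Lemma 5 then builds the table in $O(wb^2\log n)$ time. All this work depends only on existing records and finished batches, so it can be spread over $b$ updates at a cost of $O(wb\log n)$ each.

For longer sequences we use global rebuilding (Overmars, 1983). Let $m=\lceil w\rceil$. After every $2m$ updates we start a new structure for the model as it stands at that moment. We obtain this model by applying the logged updates to a separate sparse copy of $(A,h)$. The new structure then passes through three stages:

1. During the next $m$ updates, we bring the copy up to date and preprocess it, at a cost of $O(wb\log n)$ per update.
2. During the following $m$ updates, we give the structure two logged updates at each step, after which it has caught up.
3. It then answers queries for $2m$ updates, until its successor is ready.

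The initial structure serves the first $4m$ updates. Every structure receives at most $4m$ updates, and at most two are in use at once. ∎

**Corollary 7** *If the precision matrix stays positive definite and its graph stays planar, or continues to exclude a fixed minor, then updates take $O(n^\tau\log n)$ time and queries take $O(n^\tau)$ time, after $O(n^{\tau+1/2}\log n)$ preprocessing.*

**Proof** Take $\sigma=1/2$, so that $wb=O(n^\tau)$. ∎

On three-dimensional grids, Theorem 6 gives $O(n^{1.08})$ time, compared with $w^2=n^{4/3}$ for repairing a factorization.

Corollary 7 also applies to the Laplacian of a connected planar network with positive weights, after one row and column are removed. It therefore maintains exact effective resistances and the weighted number of spanning trees in sublinear time.

## 5. Planar Ising Models

A zero-field Ising model on a simple graph $G$ with $n$ vertices has spins $s_u\in\{-1,1\}$ and a factor $\exp(J_es_us_v)$ on each edge $e=uv$. We normalize this factor to $1+x_es_us_v$, where $x_e=\tanh J_e\in(-1,1)$. Expanding the product gives the partition function

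$$Z=\sum_s\prod_{e=uv}(1+x_es_us_v)=2^nW,\qquad W=\sum_{F}\prod_{e\in F}x_e ,$$

where $F$ ranges over the edge sets in which every vertex has even degree. Note that $W>0$. An update replaces one value $x_e$.

We use the Kac–Ward formula in the following form (Kac and Ward, 1952; see Lis, 2016, for a proof). Take a straight-line drawing of a planar graph without crossings, and define a matrix $\Lambda$ indexed by directed edges. If $f$ starts where $e$ ends and is not the reversal of $e$, let $\Lambda[e,f]=x_e\exp(\mathrm i\theta/2)$, where $\theta\in(-\pi,\pi)$ is the turning angle from $e$ to $f$. All other entries are zero. Then, for all edge weights,

$$\det(\mathrm{Id}-\Lambda)=W^2 .$$

This matrix is complex and not symmetric, but we can turn it into a sparse precision matrix.

**Theorem 8** *For a zero-field Ising model on a fixed planar graph with $n$ vertices, after $O(n^{\tau+1/2}\log n)$ preprocessing, any coupling can be changed in $O(n^\tau\log n)$ time. The partition function, and the joint marginal of the endpoints of any edge, can be computed in $O(n^\tau)$ time. These bounds hold in the worst case.*

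**Proof** Replace each vertex of degree greater than three by a path whose vertices receive the incident edges, one each, in cyclic order. Give the path edges weight $1$. Parity determines which path edges are used, so even edge sets correspond one to one and $W$ is unchanged. The new graph $G'$ is planar, has $O(n)$ vertices, and has maximum degree three. Draw it with straight edges in linear time (Schnyder, 1990). The numbers $\exp(\mathrm i\theta/2)$ follow from the coordinates by the half-angle formulas.

Write $\mathrm{Id}-\Lambda=\Gamma_1+\mathrm i\Gamma_2$ with $\Gamma_1,\Gamma_2$ real, and set

$$\Gamma=\begin{pmatrix}\Gamma_1&-\Gamma_2\\ \Gamma_2&\Gamma_1\end{pmatrix},\qquad A=\Gamma^T\Gamma .$$

Then $\det\Gamma=|\det(\mathrm{Id}-\Lambda)|^2=W^4>0$. So $A$ is positive definite and $\det A=W^8$. Changing $x_e$ changes at most four rows of $\Gamma$, each with $O(1)$ nonzero entries. It is therefore an update of $A$ in the sense of Section 2.1.

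Next we check separability. The matrix $A$ has four indices for each edge of $G'$. Two indices are adjacent only if they occur in one row of $\Gamma$, and then their edges share a vertex. In particular, the graph of $A$ has bounded degree.

Given a set $U$ of indices, take the subgraph of $G'$ formed by their edges. Each index places unit weight on one endpoint of its edge. The weighted planar separator theorem (Lipton and Tarjan, 1979) finds, in $O(|U|)$ time, a set of $O(\sqrt{|U|})$ vertices whose removal leaves two nonadjacent sides of weight at most $2|U|/3$. Removing the indices whose edges touch these vertices, at most twelve per vertex, separates $U$. Thus the graph of $A$ is $\tfrac12$-separable, and Theorem 6 applies.

The partition function is $Z=2^n(\det A)^{1/8}$. For an edge $e=uv$ of $G$,

$$\frac{\mathbb E[s_us_v]-x_e}{1-x_e^2}=\frac{\partial\log Z}{\partial x_e}=\frac18\operatorname{tr}\Big(A^{-1}\frac{\partial A}{\partial x_e}\Big).\tag{10}$$

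The trace involves $O(1)$ entries of $A^{-1}$. Finally, the model is invariant under flipping all spins, so $\Pr[s_u=a,\,s_v=a']=(1+aa'\,\mathbb E[s_us_v])/4$. ∎

Setting $x_e=0$ removes an edge, so the theorem covers deletions and reinsertions within $G$. It also allows external fields on the spins of one face. To add them, place a new spin in that face, join it to those spins, and condition on its being $+1$.

## 6. Lower Bounds

On bounded tree-width, the cost of a change is logarithmic in $n$. We now show that a polynomial cost is unavoidable for algebraic algorithms on planar models.

### 6.1 An Unconditional Bound

Call a data structure *algebraic* if it holds finitely many real numbers at any time, including its constants, and accesses them only through $+,-,\times,\div,\sqrt{\ }$ and comparisons. Our data structure is of this kind. The proof counts algebraically independent coefficients, in the spirit of Frandsen et al. (2001).

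**Theorem 9** *For every $n$ there is a zero-field planar Ising model on $n$ spins with the following property. Any algebraic data structure that supports coupling updates, and answers either partition function queries or edge marginal queries exactly, needs $\Omega(\sqrt n)$ time per operation. This holds even with amortization and unlimited preprocessing.*

**Proof** By adding isolated spins, we may assume that $n=(k+1)^2$. Take vertices $(i,j)$ with $0\le i,j\le k$, other than $(0,0)$. For $i,j\ge1$, join $(i,j)$ to $(i-1,j)$ and to $(i,j-1)$, and call the latter edge $e_{ij}$. The $2k$ *terminals* $(i,0)$ and $(0,j)$ lie on the outer face. Join all of them to one further vertex. Let $y$ denote the weights of these $2k$ edges, and let $\xi$ denote the weights of the grid edges.

Regard $W$ as a polynomial in $y$. Let $W_{ij}(\xi)$ be the coefficient of $y_{(i,0)}y_{(0,j)}$. It sums over the sets of grid edges whose odd-degree vertices are exactly $(i,0)$ and $(0,j)$. Its part of lowest degree, $P_{ij}$, sums over the shortest paths between these terminals. Such paths use no edge $e_{i'j'}$ with $i'>i$ or $j'>j$, and one of them uses $e_{ij}$.

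In lexicographic order, the Jacobian matrix of the $P_{ij}$ with respect to the weights of the $e_{ij}$ is thus triangular with nonzero diagonal. Its determinant is the lowest-degree part of the corresponding determinant for the $W_{ij}$. Hence the $k^2$ polynomials $W_{ij}$ are algebraically independent. Fix weights $\xi$ in $(0,1)$ that are algebraically independent over $\mathbb Q$. The numbers $W_{ij}(\xi)$ are then algebraically independent too.

A *round* updates all $2k$ weights $y$. We choose the new values in $(0,1)$, algebraically independent over the field generated by the current weights and all numbers held by the data structure. The round ends with a query for $Z$. If only marginals are available, we instead query each edge just before updating it. Since $Z$ is affine in each weight, (10) then gives the ratio of the new value of $Z$ to the old one.

Suppose that the round takes $t$ steps. Let $\Theta$ contain the previously held numbers that it uses, together with the old values of $y$ and $Z$. Then $|\Theta|\le2t+O(k)$, and the new value $W(y)$ is algebraic over $\mathbb Q(\Theta,y)$. So there is a nonzero polynomial $\Psi$ over $\mathbb Q(\Theta)$ with $\Psi(y,W(y))=0$. By the choice of $y$, this equation holds identically in $y$.

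It follows that $W(y')$ is algebraic over $\mathbb Q(\Theta)$ for every rational point $y'$ at which $\Psi(y',\cdot)$ is not the zero polynomial. These points are dense, so finitely many of them determine the coefficients of $W$ by rational interpolation. All $W_{ij}(\xi)$ are therefore algebraic over $\mathbb Q(\Theta)$, and $k^2\le2t+O(k)$.

A round consists of $O(k)$ operations and costs $\Omega(k^2)$, whatever state it starts from. Repeating rounds proves the theorem. ∎

### 6.2 A Reduction from Dense Matrices

One might hope that planarity gives the large cluster functions a special form that is cheap to update. The next result shows that a planar Gaussian model can simulate an arbitrary dense matrix.

**Theorem 10** *Suppose that updates and mean queries on planar Gaussian models with $n$ variables take $t(n)$ time. Let $M$ be a real $k\times k$ matrix that stays invertible. Then entry updates to $M$ and entry queries to $M^{-1}$ can be performed in $O(t(3k^2+2k))$ time.*

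**Proof** Take a $k\times k$ array of squares. Square $(i,j)$ has a variable $z_{ij}$ at its center, variables $a_{i-1,j}$ and $a_{ij}$ on its top and bottom sides, and variables $r_{i,j-1}$ and $r_{ij}$ on its left and right sides. For each square, take the linear forms

$$z_{ij}-a_{i-1,j}-r_{i,j-1},\qquad a_{ij}-z_{ij}+r_{i,j-1},\qquad r_{ij}-z_{ij}-(M[i,j]-1)\,a_{i-1,j}.$$

For each row $i$, also take the forms $r_{i0}$ and $r_{ik}$. There are $3k^2+2k$ forms and equally many variables. Let $\Phi$ be their matrix, and put $A=\Phi^T\Phi$. The graph of $A$ is planar, because the forms of each square contribute at most three non-overlapping triangles inside it. A change to $M[i,j]$ alters one form, so it is one update of $A$.

If all forms other than the $r_{ik}$ vanish, then $a_{ij}=a_{0j}$ and $r_{ik}=\sum_jM[i,j]\,a_{0j}$. Hence $\Phi$ is invertible and $A$ is positive definite.

To read $M^{-1}[j,i]$, temporarily change $h$ from zero to the unit vector of the variable $r_{ik}$. Then $h=\Phi^Te$, where $e$ is the unit vector of the form $r_{ik}$. The mean satisfies $\Phi\mu=e$, so its coordinate $a_{0j}$ equals $M^{-1}[j,i]$. ∎

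The dense algorithm of van den Brand et al. (2019) takes time about $k^{5/4}$ even if matrix multiplication has exponent two. An exponent below $5/8$ for planar Gaussian models would therefore improve on it.

## 7. Conclusion

We have shown that exact adaptive inference can take sublinear time on planar Gaussian and zero-field Ising models, although their tree-width can be of order $\sqrt n$ and their largest cluster functions can have linear size. The cluster tree is left unchanged for many updates. It serves to evaluate the effects of those updates in batches, and only at the variables that are requested.

Several questions remain. The optimal exponent for the Ising problem lies between $1/2$ and $\tau$, and our method does not go below $3/4$ for any value of $\omega$. Our bounds count exact arithmetic operations, and we have not analyzed bit complexity or numerical stability. For Ising models we do not maintain ground states or correlations between distant spins. It would be interesting to know whether these also admit sublinear updates.
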